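\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Retrieval in Dense Associative Memory as Coupon Collecting:\\
A Short Convergence Proof and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense Associative Memory (DAM) recovers a stored pattern from a corrupted copy
by updating one neuron at a time. The main theorem of Gaikwad (2026) bounds the
retrieval time by $O(\alpha^{-1}\log N)$ sweeps, where $\alpha<1$ depends on the
loading. Its displayed statement assumes pattern separation, and the abstract
and appendix of that paper add a bound on the interference.

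Under the interference bound, we prove the theorem in a few lines by coupon
collecting. The proof gives the exact expected retrieval time and removes the
factor $\alpha^{-1}$, the loading condition and the separation assumption. It
holds for every $N$ under the local-field rule. One further estimate extends it
to the best-response rule above an explicit size, and some size restriction is
necessary there. Without the interference bound, the displayed statement is
false, already for three patterns. We determine the loading up to which
separation alone suffices.

The convergence argument appears in full in the main text. The appendix proves
the best-response estimate and verifies the counterexamples.
\end{abstract}

\section{Introduction}

A Dense Associative Memory (DAM) of order $n\ge2$ \cite{krotov} encodes patterns
$\bm\xi^1,\dots,\bm\xi^p\in\{-1,+1\}^N$ in the potential, or negative energy,
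\[
F(\bm x)=N\sum_{\mu=1}^p m^\mu(\bm x)^n,
\qquad
m^\mu(\bm x)=\frac1N\sum_{j=1}^N\xi_j^\mu x_j .
\]
Retrieval repeatedly picks a neuron $i$ and aligns it with its local field
$h_i=\partial F/\partial x_i$.

Most analyses of this process concern random patterns and large networks.
Gaikwad \cite{gaikwad} instead considers a fixed pattern set. The main result
there, titled \emph{Convergence Rate}, asserts that a target pattern is
retrieved from every state in a prescribed basin within
\begin{equation}\label{eq:claim}
O\!\left(\frac{\log N}{\alpha}\right)\text{ sweeps},
\qquad\text{provided}\quad
\alpha:=\frac1n-\frac{2(n-1)p}{N^{n-1}}>0 .
\end{equation}
The statement can be read in more than one way. It displays only a separation
assumption, but Appendix~A.2 of \cite{gaikwad} declares that the proof also uses
a componentwise interference bound. Likewise, the main text updates by the local
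field, while Appendix~A.1 interprets the update as a best response for $F$.

This work treats all of these readings. Under the interference bound, a neuron
becomes correct when it is first selected and then stays correct. Retrieval is
therefore coupon collecting, and a bound stronger than \eqref{eq:claim} follows
with no contraction lemma or martingale. Under separation alone,
\eqref{eq:claim} is false, and we prove a sharp replacement.

Section~\ref{sec:framework} gives the convergence proof.
Appendix~\ref{app:proofs} supplies the estimate needed for best responses and
the examples that justify our hypotheses. No result of \cite{gaikwad} is
assumed.

\section{Related Work}

The quadratic model is due to Hopfield \cite{hopfield}. Rigorous capacity and
error-correction results for random patterns appear in
\cite{mceliece,newman,komlos,demircigil}, and large-$N$ DAM dynamics are analyzed
in \cite{mimura}. Krotov and Hopfield \cite{krotov} point out that field-based
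and energy-based updates differ by self-coupling terms. The closest work is
\cite{gaikwad}, which contains the only earlier argument for \eqref{eq:claim}
that we know. Both assumptions below come from it, as do the signal-dominance
inequality \eqref{eq:dominance}, the triangle-inequality bound behind
Theorem~\ref{thm:threshold}(a), and the observation that one permutation sweep
corrects all errors. Our tools are classical. Coupon collecting is standard in
the study of single-site Markov chains \cite{levin}. The best-response estimate
uses Minsky--Papert symmetrization \cite{minsky} and extrapolation of a
polynomial from inputs of low Hamming weight, a technique found for example in
\cite{razborov,sherstov}. Our three-pattern counterexample is a correlated
version of the mixture states of \cite{amit}.

\section{Problem Formulation}

\subsection{Model and Updates}

A \textbf{state} is a point of $\{-1,+1\}^N$. We regard $F$ and the overlaps
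$m^\mu$ as polynomials on $\mathbb R^N$. Fix a target $\bm\xi^\nu$ and write
$d=n-1$. The local field is
\begin{equation}\label{eq:field}
h_i(\bm x)=n\bigl(\xi_i^\nu\,m^\nu(\bm x)^d+I_i(\bm x)\bigr),
\qquad
I_i(\bm x)=\sum_{\mu\ne\nu}\xi_i^\mu\,m^\mu(\bm x)^d .
\end{equation}
The \textbf{field rule} updates neuron $i$ to $\sign h_i(\bm x)$. The
\textbf{best-response rule} updates it to $\sign\phi_i(\bm x)$, where
\[
\phi_i(\bm x)=\tfrac12\bigl(F(+1,\bm x_{-i})-F(-1,\bm x_{-i})\bigr)
\]
and $(t,\bm x_{-i})$ denotes $\bm x$ with its $i$th entry replaced by $t$. A tie
leaves the neuron unchanged.

Unless we say otherwise, neurons are selected independently and uniformly. A
\textbf{sweep} consists of $N$ updates. The retrieval time $T$ is the number of
updates needed to reach $\bm\xi^\nu$, divided by $N$.

\subsection{Pattern Separation and Interference}

An \textbf{error} of a state $\bm x$ is an index $i$ with $x_i\ne\xi_i^\nu$. For
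a constant $\gamma\in(0,1]$, the \textbf{basin} $B$ is the set of states with
$m^\nu(\bm x)\ge\gamma$, that is, with at most $(1-\gamma)N/2$ errors. The two
hypotheses of \cite{gaikwad} are as follows.

\begin{assumption}[Separation]\label{ass:sep}
For some constant $\beta\in[0,\gamma)$, we have $|m^\mu(\bm x)|\le\beta$ for all
$\bm x\in B$ and $\mu\ne\nu$.
\end{assumption}

\begin{assumption}[Interference]\label{ass:int}
For some constant $\Lambda\in[0,\gamma^d)$, we have $|I_i(\bm x)|\le\Lambda$ for
all $\bm x\in B$ and all $i$.
\end{assumption}

\section{Main Results}

\begin{theorem}[Convergence Rate]\label{thm:main}
Let Assumption~\ref{ass:int} hold, with $p$ arbitrary. Use either
\begin{itemize}
\item[(a)] the field rule, with any $N$; or
\item[(b)] the best-response rule, with $\gamma<1$ and
$N>C/(\gamma^d-\Lambda)$, where $C=d\,\bigl(484/(1-\gamma)\bigr)^d$.
\end{itemize}
Then $\bm\xi^\nu$ is a fixed point. From any initial state in $B$ with $w$
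errors,
\[
\Pr[T>s]\le w\,e^{-s}\quad(s=0,1,2,\dots),
\qquad
\mathbb E[T]=\sum_{k=1}^w\frac1k\le1+\log N .
\]
If each sweep instead follows a permutation of the neurons, then $T\le1$.
\end{theorem}

Thus $\lceil\log(N/\delta)\rceil$ sweeps give exact retrieval with probability
at least $1-\delta$. Since $0<\alpha<1$ in \eqref{eq:claim}, that bound follows,
both in expectation and with high probability. For fixed $\gamma<1$, the worst
initial state has $\mathbb E[T]=\log N+O(1)$, so the rate is exact.

The next two results show that neither Assumption~\ref{ass:int} nor the
restrictions in (b) can simply be dropped.

\begin{theorem}[Separation Threshold]\label{thm:threshold}
Fix $n\ge2$.
\begin{itemize}
\item[(a)] If Assumption~\ref{ass:sep} holds and $(p-1)\beta^d<\gamma^d$, then
Assumption~\ref{ass:int} holds with $\Lambda=(p-1)\beta^d$, so
Theorem~\ref{thm:main} applies.
\item[(b)] Fix rationals with $0<1-\gamma\le\beta<\gamma$ and an integer $p$ with
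$(p-1)\beta^d>\gamma^d$. For infinitely many $N$, there are $p$ distinct
patterns satisfying Assumption~\ref{ass:sep} and $\alpha>0$ for which both rules
have a fixed point $\bm y$ with $m^\nu(\bm y)=\gamma$.
\end{itemize}
\end{theorem}

Retrieval started at $\bm y$ keeps all of its $(1-\gamma)N/2$ errors forever.
Taking $\gamma=2/3$ and $\beta$ close to $\gamma$ allows $p=3$ for every $n$.

\begin{proposition}[Size Restriction]\label{prop:size}
Let $n=2$, $N=10k$ with $k\ge3$, and $1-2/N<\gamma\le1$. There are distinct
patterns satisfying $\alpha>0$ and both assumptions, with $\beta=1/2$ and
$\Lambda=4/5$, whose target is not a fixed point of the best-response rule.
\end{proposition}

\section{Analytical Framework}\label{sec:framework}

\subsection{Sign of the Update}

\begin{lemma}[Correct Updates]\label{lem:sign}
Under the hypotheses of Theorem~\ref{thm:main}, updating any neuron $i$ at any
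$\bm x\in B$ sets it to $\xi_i^\nu$.
\end{lemma}

\begin{proof}
In case (a), equation \eqref{eq:field} and Assumption~\ref{ass:int} give
\begin{equation}\label{eq:dominance}
\xi_i^\nu h_i(\bm x)\ge n(\gamma^d-\Lambda)>0 .
\end{equation}
In case (b), Proposition~\ref{prop:margin} below gives
$\xi_i^\nu\phi_i(\bm x)>0$.
\end{proof}

\subsection{Coupon-Collector View}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sign}, an update in $B$ creates no error, so the trajectory
stays in $B$. Hence, at every time, \emph{the errors are exactly the initial
errors that have not yet been selected}. In particular, the target is fixed and
one permutation sweep reaches it.

Under independent selection, a given neuron is missed for $s$ sweeps with
probability $(1-1/N)^{sN}\le e^{-s}$. A union bound over the $w$ initial errors
gives the tail bound. While $k$ errors remain, each update removes one with
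probability $k/N$, so the next correction takes $1/k$ sweeps on average. Summing
over $k$ gives $\mathbb E[T]$.
\end{proof}

\section{Game-Theoretic Interpretation}

The best-response rule treats the neurons as players who each maximize $F$
\cite{gaikwad,monderer}. By the fundamental theorem of calculus,
\begin{equation}\label{eq:average}
\phi_i(\bm x)=\frac12\int_{-1}^1h_i(t,\bm x_{-i})\,dt .
\end{equation}
So $\phi_i$ is the average of the field along an edge of the cube, whereas
Assumption~\ref{ass:int} concerns only vertices in $B$. In \cite{gaikwad} the
two rules are said to agree on $B$, without proof.
Proposition~\ref{prop:size} shows that they need not. They do agree once $N$ is
large, however many patterns are stored.

\begin{proposition}[Best-Response Margin]\label{prop:margin}
Let Assumption~\ref{ass:int} hold with $\gamma<1$, and let $N\ge C$, with $C$ as
in Theorem~\ref{thm:main}. Then for all $\bm x\in B$ and all $i$,
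\[
\xi_i^\nu\phi_i(\bm x)\ge n\bigl(\gamma^d-\Lambda-C/N\bigr).
\]
\end{proposition}

The proof, in Appendix~\ref{app:margin}, rests on $I_i$ having degree at most
$d$. Its bound on $B$ extends one step outside $B$ at a cost of $O(1/N)$. Its
average along an edge is within $O(1/N)$ of its average over the two endpoints.

\section{Positioning Against Gaikwad (2026)}

Both arguments begin with \eqref{eq:dominance}. For independent selection,
\cite{gaikwad} then passes to a drift inequality for the overlap, iterates it,
and invokes the Azuma--Hoeffding inequality and a union bound over phases, with
details omitted. Our simplification is that \eqref{eq:dominance} already
determines the whole trajectory from the selection sequence, so none of these
steps is needed. The drift inequality is also asserted there under separation
alone. Theorem~\ref{thm:threshold}(b) refutes that version, because the drift at
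$\bm y$ is zero. Proposition~\ref{prop:margin} does not shorten any step of
\cite{gaikwad}; it supplies a missing one. Table~\ref{tab:comparison} lists the
differences.

\begin{table}[h]
\centering
\caption{Contraction vs.\ coupon collecting}
\label{tab:comparison}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
Property & Gaikwad (2026) & This work\\
\midrule
Hypotheses invoked & Separation, interference, loading & Interference\\
Sweeps, independent selection & $O(\alpha^{-1}\log N)$
  & Mean exactly $\sum_{k\le w}1/k$\\
Tail bound & Drift and concentration (sketched) & One union bound\\
Agreement of the two rules & Asserted & Proved above an explicit size\\
Separation alone & Claimed for $\alpha>0$ & Threshold $p=1+(\gamma/\beta)^{n-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under the interference bound, asynchronous DAM retrieval is a coupon-collector
process on the initial errors. This proves the convergence theorem of
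\cite{gaikwad} with fewer pattern hypotheses and with the exact rate.

The result has three limitations. First, it does not establish the displayed
statement of \cite{gaikwad} under separation alone, since that statement is
false. Second, the best-response case needs $\gamma<1$ and a size threshold, and
we have not optimized the constant $C$. Third, we make no claim about which
random ensembles satisfy Assumption~\ref{ass:int}, and we do not prove the
robustness or capacity theorems of \cite{gaikwad}.

Two natural next problems are to find the smallest valid size threshold and the
largest loading at which random patterns satisfy Assumption~\ref{ass:int} on the
whole basin.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Notation and an Interpolation Bound}

Multiplying coordinate $j$ of every state and pattern by $\xi_j^\nu$ preserves
all overlaps and multiplies $h_j$, $\phi_j$ and $I_j$ by $\xi_j^\nu$. We may
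therefore take $\bm\xi^\nu=(1,\dots,1)$.

For a real polynomial $q$ in one variable, let $\|q\|_1$ be the sum of the
absolute values of its coefficients. Suppose that $\deg q\le d$, $0<L\le1$, and
$|q(jL/d)|\le K$ for $j=0,\dots,d$. The numerator of each Lagrange basis
polynomial for these nodes has norm at most $2^d$. Using $d!\ge(d/e)^d$ and
$4e<11$, we obtain
\begin{equation}\label{eq:lagrange}
\|q\|_1\le K\sum_{j=0}^d\frac{2^d}{j!\,(d-j)!\,(L/d)^d}
=\frac{K\,(4d/L)^d}{d!}\le K\,(11/L)^d .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:margin} (Best-Response Margin)}
\label{app:margin}

\begin{proof}
Fix $i$. Put $r=\lfloor(1-\gamma)N/2\rfloor$ and $D=(44/(1-\gamma))^d$, so that
$C=d\,11^dD$.

\medskip
\noindent\textbf{Step 1: Interference outside the basin.}
Let $b=\lfloor(1-\gamma)N/(2d)\rfloor$. Since $N\ge C$, we have $b\ge1$, and
hence $(1-\gamma)N/4\le db\le r$.

Take a state $\bm z$ with $w>r$ errors. For $0\le k\le w$, average $I_i$ over
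the states whose error set is a $k$-subset of that of $\bm z$. On states, $I_i$
is a linear combination of products of $l\le d$ distinct error indicators
$(1-x_j)/2$. Each such product has average $\binom kl/\binom wl$ if all its
indices are errors of $\bm z$, and $0$ otherwise. The average of $I_i$ is
therefore $q(k/N)$ for a polynomial $q$ of degree at most $d$, and
$I_i(\bm z)=q(w/N)$.

For $k\le r$, Assumption~\ref{ass:int} gives $|q(k/N)|\le\Lambda\le1$. Applying
\eqref{eq:lagrange} with $L=db/N$ yields $\|q\|_1\le D$. So $|q|\le D$ and
$|q'|\le dD$ on $[0,1]$. Comparing $q(w/N)$ with $q(r/N)$ when $w=r+1$, we
conclude that
\begin{equation}\label{eq:outside}
|I_i|\le D\ \text{ on all states},
\qquad
|I_i|\le\Lambda+\frac{dD}{N}\ \text{ on states with at most $r+1$ errors}.
\end{equation}

\medskip
\noindent\textbf{Step 2: Edge average versus endpoint average.}
For a state $\bm x$, define
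\[
g(\bm x)=\frac{I_i(+1,\bm x_{-i})+I_i(-1,\bm x_{-i})}2,
\qquad
\tilde g(\bm x)=\frac12\int_{-1}^1I_i(t,\bm x_{-i})\,dt .
\]
Expand the $d$th powers in $I_i$ as sums over words in $\{1,\dots,N\}^d$. For a
given word, let $A$ be its set of letters of odd multiplicity, and let $a$ be
the multiplicity of the letter $i$. The word contributes
\[
J_A\,t^a\prod_{j\in A\setminus\{i\}}x_j,
\qquad\text{where}\quad
J_A=N^{-d}\sum_{\mu\ne\nu}\xi_i^\mu\prod_{j\in A}\xi_j^\mu ,
\]
to $I_i(t,\bm x_{-i})$. If $i\in A$, both averages of $t^a$ vanish. If
$i\notin A$, the endpoint average is $1$ and the edge average is $1/(a+1)$.
Collecting the words with $i\notin A$ by $k=|A|$ gives
\[
g=\sum_{k}g_k,
\qquad
\tilde g=\sum_{k}(1-\varepsilon_k)\,g_k .
\]
Here $k$ runs over $d,d-2,\dots$, and $g_k$ is multilinear and homogeneous of
degree $k$. The number $\varepsilon_k$ is the mean of $a/(a+1)$ over the words
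with a given odd set $A\not\ni i$ of size $k$. By symmetry it depends only on
$k$.

Each of these words uses at most $(d-k)/2$ distinct letters outside $A$, and the
$N-k$ letters outside $A$ are interchangeable. The fraction of the words that
contain $i$ is thus at most $\frac{d-k}{2(N-k)}\le\frac d{2N}$. Hence
$0\le\varepsilon_k\le d/(2N)$.

For $s\in[0,1]$, the sum $\sum_ks^kg_k(\bm x)$ is the expectation of $g$ at a
random state with independent entries of means $sx_j$. By \eqref{eq:outside},
its absolute value is at most $D$. Now \eqref{eq:lagrange} with $L=1$ gives
$\sum_k|g_k(\bm x)|\le11^dD$, and so
\begin{equation}\label{eq:edge}
|\tilde g(\bm x)-g(\bm x)|\le\frac{d\,11^dD}{2N}=\frac C{2N}.
\end{equation}

\medskip
\noindent\textbf{Step 3: The margin.}
Let $\bm x\in B$. Both states $(\pm1,\bm x_{-i})$ have at most $r+1$ errors, so
$|g(\bm x)|\le\Lambda+dD/N$. Along the edge joining them, $m^\nu$ stays in
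$[-1,1]$ and within $2/N$ of $m^\nu(\bm x)$, so $(m^\nu)^d\ge\gamma^d-2d/N$.
Equations \eqref{eq:field}, \eqref{eq:average} and \eqref{eq:edge} now give
\[
\frac{\phi_i(\bm x)}n
\ge\gamma^d-\Lambda-\frac{d(2+D)}N-\frac C{2N}
\ge\gamma^d-\Lambda-\frac CN ,
\]
because $2+D\le11^dD/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold} (Separation Threshold)}

\begin{proof}
\noindent\textbf{Part (a).}
On $B$, each of the $p-1$ terms of $I_i$ has absolute value at most $\beta^d$.

\medskip
\noindent\textbf{Part (b): Construction.}
Take $N$ large, with $(1-\gamma)N/2$, $(1+\gamma)N/4$ and $\ell=(1-\beta)N/2$ all
integers. Partition the neurons into a set $U$ of size $(1-\gamma)N/2$ and sets
$V_0,V_1$ of size $(1+\gamma)N/4$ each. Since $0<\ell\le\gamma N/2<|V_0|$, we can
choose distinct $\ell$-sets $S_2,\dots,S_p$ with $S_\mu\subset V_{\mu\bmod2}$.

Let the target be $\bm\xi^1=(1,\dots,1)$. For $\mu\ge2$, let $\bm\xi^\mu$ equal
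$-1$ exactly on $U\cup S_\mu$. Let $\bm y$ equal $-1$ exactly on $U$. Then
$m^1(\bm y)=\gamma$, and $m^\mu(\bm y)=\beta$ for $\mu\ge2$.

\medskip
\noindent\textbf{The hypotheses hold.}
For $\mu\ge2$ we have $m^\mu(\bm\xi^1)=\beta+\gamma-1\ge0$. Moving from
$\bm\xi^1$ to any state of $B$ changes an overlap by at most $1-\gamma$. Hence
$|m^\mu|\le\beta$ on $B$. Since $p$ is fixed, $\alpha>0$ for large $N$.

\medskip
\noindent\textbf{The state $\bm y$ is fixed.}
For $i\in U$,
\[
h_i(\bm y)/n=\gamma^d-(p-1)\beta^d<0 .
\]
For $i\notin U$, at most $\lceil(p-1)/2\rceil$ of the sets $S_\mu$ contain $i$.
Thus $\sum_{\mu\ge2}\xi_i^\mu\ge-1$ and
\[
h_i(\bm y)/n\ge\gamma^d-\beta^d>0 .
\]
So the field rule fixes $\bm y$, with a margin independent of $N$. On $[-1,1]^N$
we have $|\partial h_i/\partial x_i|\le ndp/N$, and \eqref{eq:average} gives
$|\phi_i(\bm y)-h_i(\bm y)|\le2ndp/N$. For large $N$, the best-response rule
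therefore fixes $\bm y$ too.
\end{proof}

\begin{remark}[A 60-neuron counterexample]
Take $n=p=3$, $N=60$, $\gamma=2/3$ and $\beta=1/2$. Then $|U|=10$, $\ell=15$ and
$\alpha=0.33$. The inner products of $\bm y$ with the patterns are $(40,30,30)$,
and their cubes sum to $118000$. Up to order, a single flip turns them into
$(42,28,28)$, $(38,32,28)$ or $(38,28,28)$. The corresponding sums are $117992$,
$109592$ and $98776$. Hence both rules already fix $\bm y$ at this size.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:size} (Size Restriction)}

\begin{proof}
Store the all-ones target together with $2k$ distinct patterns that have first
entry $-1$ and coordinate sum $4$. Then $p=2k+1<N/4$, so $\alpha>0$. The basin
contains only the target. There, $m^\mu=4/N\le1/2$ for $\mu\ne\nu$, and
$|I_i|\le8k/N=4/5<\gamma$. Both assumptions therefore hold. However, flipping
the first neuron of the target changes $NF$ by
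\[
(N-2)^2-N^2+2k(6^2-4^2)=4>0 ,
\]
so the best-response rule makes this flip.
\end{proof}

\end{document}
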